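# ASYNCHRONOUS STOCHASTIC APPROXIMATION FOR NONEXPANSIVE MAPS: CONVERGENCE UNLESS TWO COMPONENTS STARVE EACH OTHER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study asynchronous stochastic approximation for a sup-norm nonexpansive map on $\mathbb R^n$ that has a fixed point, not necessarily unique. Existing convergence theorems for this class require all components to be updated comparably often. We remove this requirement. If the stepsizes are dominated by a nonincreasing sequence with summable $3/2$ powers, the iterates are bounded with probability 1, whatever the order of the updates and the delays. If the delays are bounded in terms of accumulated stepsize, the iterates converge to a fixed point unless two components starve each other. Here $j$ starves $i$ if $j$ accumulates arbitrarily large total stepsize over intervals in which $i$ accumulates at most one unit. In particular, any number of time scales is allowed. Convergence also holds if $n+1$ consecutive bounded rounds of updates occur infinitely often, whatever happens in between. Examples show that the starvation condition, the number $n+1$, and the exponent $3/2$ are sharp for convergence, even when the fixed point is unique. We apply the results to undiscounted Q-learning with vanishing exploration.

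**Key words.** stochastic approximation, nonexpansive maps, asynchronous algorithms, Q-learning

**AMS subject classifications.** 62L20, 47H09

## 1. Introduction.

Q-learning (Watkins (1989)) solves Bellman's equation one component at a time, in an order dictated by exploration. When exploration vanishes, some components receive a positive fraction of the first $k$ updates, while others may receive only $\sqrt k$ or $\log k$ of them. Tsitsiklis (1994) showed that this does no harm for sup-norm contractions. He reached the same conclusion for monotone nonexpansive maps with a unique fixed point, provided the iterates are bounded. Boundedness was later proved for stochastic shortest path (SSP) problems by Yu and Bertsekas (2013) and for SSP games by Yu (2014).

For general sup-norm nonexpansive maps, the basic result is Proposition 4.2 of Abounadi, Bertsekas, and Borkar (2002), which builds on Borkar (1998). It gives convergence with probability 1 (w.p.1) when the map is the mean of i.i.d. nonexpansive maps, its fixed point is unique, and the stepsizes have slowly varying partial sums. It also requires balanced updates: each component must receive a positive fraction of them, and different components must accumulate stepsize at asymptotically equal rates. The appendix of that paper observes that limiting rates bounded away from zero would be enough, but finds no simple weaker condition that guarantees this.

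Later work has relaxed the other hypotheses. Bravo and Cominetti (2024) treat synchronous iterations in any norm, with nonunique fixed points. Their results cover stepsizes $k^{-\theta}$ with $\theta\in(2/3,1]$ for noise of bounded variance, and with $\theta\in(4/5,1]$ for a class of state-dependent noise. Blaser and Zhang (2024) allow Markovian noise for $\theta\in(4/5,1]$, which includes asynchronous updates along an ergodic chain. Yu, Wan, and Sutton (2024) work under the stability criterion of Borkar and Meyn (2000), and obtain convergence to a single equilibrium for balanced updates and particular stepsizes. In all these results the components move on one time scale. Theories with two time scales assume that the fast subsystem has a unique attracting equilibrium (Borkar (1997)) or is a contraction (Chandak (2025)). A nonexpansive map need not have either property.

Our aim is to dispense with balance. We consider the iteration

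$$x_i^{k+1}=x_i^k+\alpha_i^k\big(T_i(x^{k,i})-x_i^k+w_i^k\big),\qquad x^{k,i}=\big(x_1^{\tau_{i1}(k)},\dots,x_n^{\tau_{in}(k)}\big), \tag{1}$$

for $i=1,\dots,n$. Here $T$ is nonexpansive in the sup-norm, $w^k$ is noise, $\alpha_i^k\ge0$, and $0\le\tau_{ij}(k)\le k$. Component $i$ is *updated* at time $k$ if $\alpha_i^k>0$, and this update *reads* the times $\tau_{ij}(k)$. We write $\nu(k,i)$ for the number of updates of $i$ before time $k$. The usual stepsize at an update is $\gamma(\nu(k,i))$, for a fixed sequence $\gamma$.

The *clock* of component $i$ is $t_i(k)=\sum_{s<k}\alpha_i^s$, and we assume that every clock tends to infinity. The numbers $t_i(k)-t_i(\tau_{ij}(k))$ are the *ages* of the information used. We say that $j$ *starves* $i$ if $t_j$ advances by arbitrarily large amounts over intervals in which $t_i$ advances by at most 1. A fast component starves a slow one, but not conversely.

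Suppose that $T$ has a fixed point, the noise satisfies the usual martingale conditions, and $\gamma$ is nonincreasing with $\sum_k\gamma(k)^{3/2}<\infty$. We prove that the iterates are bounded w.p.1 for every order of updates and all delays (Proposition 4.1). Our main result, Proposition 4.2, is that *they converge to a fixed point if the ages are bounded and no two components starve each other*. It is enough that a version of this condition hold on a sequence of intervals, however sparse. The result contains the asynchronous theorem of Abounadi, Bertsekas, and Borkar. To our knowledge it is the first for this class of maps that allows arbitrarily unbalanced updates.

Section 6 shows that the hypotheses are sharp within the class of problems those authors considered. If no component starves another, square-summable stepsizes suffice. If starvation in one direction is permitted, convergence is guaranteed if and only if $\sum_k\gamma(k)^{3/2}<\infty$. If mutual starvation is permitted, no choice of $\gamma$ guarantees convergence.

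In this generality there is no single limiting ODE. The proof has three steps:

1. showing that the iterates stay close to a noiseless iteration for all future time, by charging each new maximum of the error to the noise of one component during one unit of its own clock,
2. showing that fast components of the noiseless iteration cannot keep oscillating more widely than the slower ones,
3. showing that, if the noiseless iteration does not converge, some component nearly attains the largest limiting oscillation in every $n+1$ late rounds of updates.

Steps 2 and 3 together rule out nonconvergence under our hypotheses.

Several ingredients have precedents. Proving boundedness by comparing two iterations goes back to Jaakkola, Jordan, and Singh (1994) and to Abounadi, Bertsekas, and Borkar (2002). The use of summable averaged noise, which produces the exponent $3/2$, is due to Bravo and Cominetti (2024) in the synchronous case. Following the components that attain an extreme value is a device of Tseng, Bertsekas, and Tsitsiklis (1990), who treat noiseless iterations with bounded delays and bounded gaps between updates, and of Borkar and Soumyanath (1997). Our use of minimal boxes and of centers is in the spirit of Kirk (1965). Our rounds are a version of the pseudocycles of Üresin and Dubois (1990).

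## 2. Boundedness lemmas.

This section and the next are deterministic. Throughout, $\|\cdot\|$ is the sup-norm; weighted sup-norms reduce to it by rescaling. The stepsizes and the times $\tau_{ij}(k)$ together form the *schedule*. When $\alpha_i^k=0$ we set $\tau_{ij}(k)=k$, which does not affect (1).

**ASSUMPTION 2.1.** *We have $\|T(x)-T(y)\|\le\|x-y\|$ for all $x,y\in\mathbb R^n$, and $T$ has a fixed point $x^*$.*

**ASSUMPTION 2.2.** *Every clock tends to infinity, and there is a $k_0$ such that $\alpha_i^k\le1/2$ for all $i$ and all $k\ge k_0$.*

A *window* is an interval of integers $V=[a,b]$ with $a\ge k_0$. Its length on clock $i$ is $|V|_i=t_i(b)-t_i(a)$. Put $\pi_i(a,b)=\prod_{k=a}^{b-1}(1-\alpha_i^k)$. Since $4^{-\alpha}\le1-\alpha\le e^{-\alpha}$ on $[0,1/2]$,

$$4^{-|V|_i}\le\pi_i(a,b)\le e^{-|V|_i}. \tag{2}$$

A scalar recursion $z^{k+1}=(1-\alpha_i^k)z^k+\alpha_i^kg^k$ has the solution

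$$z^b=\pi_i(a,b)z^a+\sum_{k=a}^{b-1}\alpha_i^k\pi_i(k+1,b)\,g^k, \tag{3}$$

which is a convex combination. If $0\le c_a\le\dots\le c_{b-1}$, summation by parts gives

$$\Big|\sum_{k=a}^{b-1}c_kv^k\Big|\le c_{b-1}\max_{a\le s<b}\Big|\sum_{k=s}^{b-1}v^k\Big|. \tag{4}$$

**DEFINITION 2.1.** *The blocks of component $i$ are the finite intervals $J_{i,r}=\{k:r\le t_i(k)<r+1\}$, $r=0,1,\dots$. Given a positive nondecreasing sequence $\{M_k\}$, let*

$$e_{i,r}=\max_{I}\Big|\sum_{k\in I}\frac{\alpha_i^kw_i^k}{M_k}\Big|,$$

*where $I$ ranges over the subintervals of $J_{i,r}$. For $a\le b\le\infty$, let $e(a,b)$ be the sum of $e_{i,r}$ over all pairs $(i,r)$ such that $J_{i,r}$ meets $[a,b)$.*

The point of the next lemma is that each block is counted once, however many updates the other components make during it.

**LEMMA 2.1.** *Let Assumption 2.2 hold and let $a\ge k_0$. Let $\{z^k\}_{k\ge0}$ be a sequence in $\mathbb R^n$, and put $Z_k=\max_{s\le k}\|z^s\|$. Suppose that for $a\le k<b$ and all $i$,*

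$$z_i^{k+1}=(1-\alpha_i^k)z_i^k+\alpha_i^k(g_i^k+w_i^k),\qquad |g_i^k|\le Z_k.$$

*Then $Z_b\le Z_a+8M_b\,e(a,b)$.*

*Proof.* We use induction on $b$, the case $b=a$ being trivial. If $Z_b=Z_{b-1}$, the induction hypothesis gives the claim. Otherwise $Z_b=|z_i^b|$ for some $i$. Let $J_{i,r}$ be the block containing $b-1$, and let $s$ be its first element that is at least $a$. Then $|[s,b]|_i\le3/2$, so $\pi:=\pi_i(s,b)\ge1/8$ by (2).

The numbers $\pi_i(k+1,b)M_k$ are nondecreasing in $k$ and at most $M_b$. Hence (3) and (4) give

$$Z_b\le\pi Z_s+(1-\pi)Z_b+M_be_{i,r}.$$

Thus $Z_b\le Z_s+8M_be_{i,r}$. Since $s<b$ and $J_{i,r}$ does not meet $[a,s)$, the induction hypothesis at $s$ completes the proof. □

**ASSUMPTION 2.3.** *With $M_k=1+\max_{s\le k}\|x^s-x^*\|$, we have $\sum_{i,r}e_{i,r}<\infty$.*

A *run of $T$ on $[a,c]$* is a sequence $y^0,\dots,y^c$ such that

$$y_i^{k+1}=(1-\alpha_i^k)y_i^k+\alpha_i^kT_i(y^{k,i}),\qquad a\le k<c. \tag{5}$$

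Here $y^{k,i}$ is formed as in (1), and $y^0,\dots,y^a$ are arbitrary. Runs on $[a,\infty)$ are defined in the same way.

**LEMMA 2.2.** *Under Assumptions 2.1–2.3, $\{x^k\}$ is bounded. Moreover, for every $\delta>0$ there is a run $y$ of $T$ on some $[a,\infty)$ with $\sup_k\|x^k-y^k\|\le\delta$.*

*Proof.* Lemma 2.1 applies to $z^k=x^k-x^*$ and gives $M_b\le M_a+8M_be(a,\infty)$. The blocks are finite, so $e(a,\infty)\to0$ as $a\to\infty$. Once $e(a,\infty)\le1/16$, we have $M_b\le2M_a$ for all $b\ge a$. Hence $M:=\sup_kM_k<\infty$.

Now let $y$ be the run on $[a,\infty)$ that agrees with $x$ up to time $a$. Lemma 2.1 applies to $z^k=x^k-y^k$, with $Z_a=0$. It gives $\sup_k\|x^k-y^k\|\le8Me(a,\infty)$, which is at most $\delta$ for large $a$. □

## 3. Analysis of the noiseless iteration.

By Lemma 2.2, it remains to prove that runs converge. Assumption 2.2 is in force throughout this section. We first formulate the condition on the schedule.

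**DEFINITION 3.1.** *A window $W$ is $C$-ranked if all ages at times $k\in W$ are at most $C$, and the components can be numbered so that*

$$|V|_j\le C(1+|V|_i)\qquad\text{for all } i<j \text{ and all windows } V\subset W. \tag{6}$$

*A window $[a,b]$ is an $\epsilon$-round if it contains a time $h$ such that $|[h,b]|_i\ge\epsilon$ for all $i$, and $\tau_{ij}(k)\ge a$ for all $k\ge h$ and all $i,j$.*

In a ranked window, component 1 is the fastest and component $n$ the slowest, with no limit on how much their speeds differ. Without delays, an $\epsilon$-round is simply a window in which every clock advances by at least $\epsilon$. Consecutive rounds share an endpoint. We say that a sequence of windows *tends to infinity* if its left endpoints do.

**ASSUMPTION 3.1.** *There exist $\epsilon,C>0$ and windows $W_m$ tending to infinity for which one of the following holds.*

(a) *Each $W_m$ is $C$-ranked and consists of $(n+1)^2$ consecutive $\epsilon$-rounds.*

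(b) *Each $W_m$ consists of $n+1$ consecutive $\epsilon$-rounds, and $|W_m|_i\le C$ for all $i$.*

Nothing is assumed about the order of the updates outside these windows.

**LEMMA 3.1.** *Suppose that the ages are bounded and no two components starve each other. Then there are a constant $C$ and a single numbering for which every window is $C$-ranked, and Assumption 3.1(a) holds.*

*Proof.* A window $V$ can be cut into at most $1+2|V|_i$ windows of length at most 1 on clock $i$. Hence $j$ does not starve $i$ if and only if $|V|_j\le C(1+|V|_i)$ for some $C$ and all $V$. This relation is transitive, and by hypothesis it holds in at least one direction for every pair. A numbering satisfying (6) therefore exists. Enlarge $C$ so that it also bounds the ages.

Given $a$, choose $h$ so that all clocks advance by more than $C$ on $[a,h]$. Then choose $b$ so that they all advance by at least 1 on $[h,b]$. The window $[a,b]$ is a 1-round, and the construction can be repeated from $b$. □

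A *box* is a product $B=B_1\times\dots\times B_n$ of compact intervals, called its sides. Boxes converge if the endpoints of their sides do. For a run $y$ and a window $V$, let $\operatorname{Box}(V)$ be the smallest box containing $\{y^k:k\in V\}$, and let $\operatorname{osc}_i(V)$ be the length of its $i$th side.

We shall use two facts repeatedly. An update that reads only times in $V$ evaluates $T$ at a point of $\operatorname{Box}(V)$. Also, $T_i(B)$ is a compact interval that is no longer than the longest side of $B$.

### 3.1. Analysis of the noiseless iteration: ranked windows.

**LEMMA 3.2.** *Let $T$ be nonexpansive. Let $[a_m,c_m]$ be $C$-ranked windows with a common numbering, and let $b_m\in[a_m,c_m]$. Let $y_m$ be a run of $T$ on $[a_m,c_m]$, and suppose that these runs are uniformly bounded.*

(a) *If $|[a_m,b_m]|_n\to\infty$, then there are a fixed point $p$ of $T$ and a subsequence along which $\max_{b_m\le k\le c_m}\|y_m^k-p\|\to0$.*

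(b) *Let $d\ge0$. If $|[a_m,b_m]|_j\to\infty$ and $\limsup_m\operatorname{osc}_l([a_m,c_m])\le d$ for all $l>j$, then $\limsup_m\operatorname{osc}_i([b_m,c_m])\le d$ for all $i$.*

*Proof.* Boxes and oscillations with index $m$ refer to $y_m$, and we drop this index from $y_m$. We show that (a) in dimension $j$ implies (b) for that $j$. We then prove (a) in dimension $n$, using (b) only for $j=n-1$ and only when $n>1$. The lemma follows by induction.

*Proof of (b).* It suffices to find, within any subsequence, a further subsequence along which the bound holds. We may thus assume that the midpoints of the sides $l>j$ of $\operatorname{Box}([a_m,c_m])$ converge to a vector $\mu=(\mu_l)_{l>j}$. Then

$$\rho_m:=\max_{l>j}\ \max_{a_m\le k\le c_m}|y_l^k-\mu_l|\le d/2+o(1),$$

where $\rho_m=0$ if $j=n$. Split $[a_m,b_m]$ at a time $h_m$ so that both parts have lengths tending to infinity on clock $j$. By (6), the same holds on every clock $i\le j$. Since the ages are bounded, for large $m$ the updates of components $i\le j$ in $[h_m,c_m)$ read no time before $a_m$.

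Define a nonexpansive map on $\mathbb R^j$ by $\tilde T(z)=(T_i(z,\mu))_{i\le j}$. Let $\tilde y$ be its run on $[h_m,c_m]$, under the schedule of the first $j$ components, that agrees with those components of $y$ up to time $h_m$. Induction on $k$ in (5) gives

$$|y_i^k-\tilde y_i^k|\le\rho_m,\qquad i\le j,\quad k\le c_m.$$

In particular, the runs $\tilde y$ are uniformly bounded. By (a) in dimension $j$, their oscillations on $[b_m,c_m]$ tend to zero along a subsequence. Along it, $\operatorname{osc}_i([b_m,c_m])\le2\rho_m+o(1)\le d+o(1)$ for $i\le j$. For $i>j$ the bound follows from the hypothesis.

*Proof of (a).* Call a sequence of windows $V_m\subset[a_m,b_m]$, defined for infinitely many $m$, *long* if $|V_m|_n\to\infty$. By (6), its lengths then tend to infinity on every clock. Define the size of a box as the sum of its side lengths. Let $\sigma$ be the infimum of the sizes of all limits of $\operatorname{Box}(V_m)$ along long sequences.

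This infimum is attained. Indeed, for each $q$ we can select an index $m_q>m_{q-1}$ and a window in $[a_{m_q},b_{m_q}]$ whose length on clock $n$ is at least $q$ and whose box has size less than $\sigma+1/q$. A subsequence of these boxes converges. Fix, then, a long sequence $V_m=[s_m,f_m]$ whose boxes converge to a box $B$ of size $\sigma$. A box properly contained in $B$ has smaller size, so

$$\operatorname{Box}(V_m')\to B\quad\text{for every long sequence } V_m'\subset V_m. \tag{7}$$

Split $V_m$ into three long parts at times $h_m<h_m'$. For large $m$, the updates in $[h_m,c_m)$ read no time before $s_m$.

Let $d$ be the length of $B_n$. If $n>1$, apply (b) with $j=n-1$ to the times $s_m\le h_m\le f_m$. Together with (7), this shows that every side of $B$ has length at most $d$.

For $k\in[h_m',f_m]$, formula (3) writes $y_i^k$ as a convex combination of $y_i^{h_m}$ and values of $T_i$ on $\operatorname{Box}(V_m)$. The weight of $y_i^{h_m}$ tends to zero, uniformly in $k$. Applying (7) to $[h_m',f_m]$, we obtain

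$$B_i\subset T_i(B),\qquad i=1,\dots,n. \tag{8}$$

Since $T_n(B)$ has length at most $d$, it follows that $T_n(B)=B_n$.

Let $u$ be the upper endpoint of $B_n$. There are positive numbers $\eta_m\to0$ with the following properties: both $y_n^k$ and $T_n(y^{k,n})$ are at most $u+\eta_m$ on $[h_m,f_m]$, and $y_n^{k_m}\ge u-\eta_m$ for some $k_m\in[h_m',f_m]$. The nonnegative numbers $z^k=u+\eta_m-y_n^k$ satisfy $z^{k+1}\ge(1-\alpha_n^k)z^k$ on $[h_m,k_m)$. By (2),

$$0\le z^k\le2\eta_m\,4^{|[k,k_m]|_n},\qquad h_m\le k\le k_m.$$

Choose windows $V_m'\subset[h_m,k_m]$ ending at $k_m$, with $|V_m'|_n\to\infty$ so slowly that $\eta_m4^{|V_m'|_n}\to0$. They form a long sequence with $\operatorname{osc}_n(V_m')\to0$. By (7), $d=0$.

Thus $B$ is a single point $p$, and $T(p)=p$ by (8). Induction on $k$ in (5) now gives

$$\|y^k-p\|\le\max_{s\in V_m}\|y^s-p\|,\qquad s_m\le k\le c_m.$$

The right-hand side tends to zero, and $s_m\le b_m$. □

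### 3.2. Analysis of the noiseless iteration: rounds.

We now fix a bounded run $y$ of a nonexpansive map $T$ on $[a,\infty)$. We suppose that $\tau_{ij}(k)\to\infty$ for all $i,j$, as is the case whenever there are arbitrarily late rounds. Put

$$\ell_i=\liminf_ky_i^k,\qquad u_i=\limsup_ky_i^k,\qquad B=\prod_i[\ell_i,u_i],\qquad D=\max_i(u_i-\ell_i).$$

The distance from $y^{k,i}$ to $B$ tends to zero. Since the clocks diverge, (3) shows that (8) holds for this box as well. If $D=0$, the run therefore converges to a fixed point. Call $i$ *wide* if $u_i-\ell_i=D$. Comparing lengths in (8) gives

$$T_i(B)=[\ell_i,u_i]\qquad\text{for every wide } i. \tag{9}$$

**LEMMA 3.3.** *Suppose that $D>0$, and let $W_m$ be windows tending to infinity.*

(a) *If $\operatorname{osc}_i(W_m)\to D$, then $|W_m|_i\to\infty$.*

(b) *If each $W_m$ consists of $n+1$ consecutive $\epsilon$-rounds, then $\max_i\operatorname{osc}_i(W_m)\to D$.*

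*Proof.* (a) Component $i$ is wide, and there are $k_m,k_m'\in W_m$ with $y_i^{k_m}\to\ell_i$ and $y_i^{k_m'}\to u_i$. Consider the indices with $k_m<k_m'$; the others are symmetric. By (3) and (9),

$$y_i^{k_m'}\le u_i-\pi_i(k_m,k_m')D+o(1).$$

Hence $\pi_i(k_m,k_m')\to0$, and (2) gives the claim.

(b) The upper limit is at most $D$. Suppose that along a subsequence the limit is smaller. Let $a_m^0<\dots<a_m^{n+1}$ be the endpoints of the rounds. Passing to a further subsequence, assume that $\operatorname{Box}([a_m^q,a_m^{n+1}])\to B^q$ for each $q$. Then $B\supset B^0\supset\dots\supset B^{n+1}$, and all sides of $B^0$ are shorter than $D$.

Let $E^q$ be the set of wide $i$ for which $B_i^q$ contains $\ell_i$ or $u_i$. These $n+2$ subsets of $\{1,\dots,n\}$ are nested, so $E^{q-1}=E^q$ for some $q$. Denote this set by $E$, and put $B'=B^{q-1}$.

We shall find a nonempty set $S$ of components, closed intervals $I_i$ for $i\in S$, and $\eta>0$ such that, for every $i\in S$:

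1. $B_i'$ lies in the interior of $I_i$, but $B_i\not\subset I_i$;
2. $T_i(z)\in I_i$ whenever $z$ is within distance $\eta$ of $B$ and $z_j\in I_j$ for all $j\in S$.

This leads to a contradiction. For a fixed large $m$, property 1 gives $y_i^k\in I_i$ for $i\in S$ and $k\in[a_m^{q-1},a_m^q]$. Every update from time $a_m^q$ on reads no time before $a_m^{q-1}$, and it evaluates $T$ within distance $\eta$ of $B$. By property 2 and induction, $y_i^k\in I_i$ for all $k\ge a_m^{q-1}$. Hence $B_i\subset I_i$, contrary to property 1.

*Case 1: $E$ is empty.* Let $S$ be the set of wide components, and let $\mu$ be the center of $B$. Every point of $B$ is within $D/2$ of $\mu$, so (9) forces $T_i(\mu)=\mu_i$ for $i\in S$. Choose $\rho<D/2$ such that $(\mu_j-\rho,\mu_j+\rho)$ contains $B_j'$ for $j\in S$ and contains $B_j$ for $j\notin S$. Put $I_i=[\mu_i-\rho,\mu_i+\rho]$. Property 1 is clear. For small $\eta$, a point $z$ as in property 2 satisfies $\|z-\mu\|\le\rho$, and hence $T_i(z)\in I_i$.

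*Case 2: $E$ is nonempty.* After reversing the signs of some coordinates, we may assume that $u_i\in B_i^q$ for all $i\in E$. Fix $i\in E$, and take $k_m\in[a_m^q,a_m^{n+1}]$ with $y_i^{k_m}\to u_i$. Let $h_m$ be the time that Definition 3.1 associates with the round $[a_m^{q-1},a_m^q]$. By (3),

$$y_i^{k_m}\le\pi_mu_i+(1-\pi_m)\max_{B'}T_i+o(1),\qquad \pi_m:=\pi_i(h_m,k_m)\le e^{-\epsilon}.$$

There is therefore a point $v^i\in B'$ with $T_i(v^i)\ge u_i$.

For $j\notin E$, either $B_j$ is shorter than $D$ or $B_j'$ lies in its interior. We can thus choose $\rho<D$ that exceeds all side lengths of $B'$ and also exceeds $\max\{|s-s'|:s\in B_j,\ s'\in B_j'\}$ for all $j\notin E$. Put $S=E$ and $I_i=[u_i-\rho,\infty)$. Property 1 holds because $u_i\in B_i'$ and $\rho<D$.

Let $z$ be as in property 2, with $\eta$ small. For $j\notin E$, the choice of $\rho$ gives $|z_j-v_j^i|\le\rho$. For $j\in E$,

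$$v_j^i-z_j\le u_j-(u_j-\rho)=\rho,\qquad z_j-v_j^i\le\eta+(u_j-v_j^i)\le\rho.$$

Thus $\|z-v^i\|\le\rho$, and $T_i(z)\ge u_i-\rho$. This is property 2. □

**PROPOSITION 3.1.** *Under Assumptions 2.1, 2.2, and 3.1, every run of $T$ on $[a,\infty)$ converges to a fixed point. If Assumption 2.3 also holds, so does the sequence generated by (1).*

*Proof.* A run is bounded, since $\|y^k-x^*\|\le\max_{s\le a}\|y^s-x^*\|$. We must exclude $D>0$. Under Assumption 3.1(b), the two parts of Lemma 3.3 would make $|W_m|_i$ unbounded for some $i$, which is a contradiction.

Under Assumption 3.1(a), pass to a subsequence with a common numbering. Divide $W_m$ into consecutive windows $U_m^0,\dots,U_m^n$ of $n+1$ rounds each, and put $P_m^q=U_m^0\cup\dots\cup U_m^q$. We may assume that all the sequences $\operatorname{osc}_i(P_m^q)$ converge. Let $j_q$ be the largest $i$ for which the limit is $D$; it exists by Lemma 3.3(b).

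Since $1\le j_0\le\dots\le j_n\le n$, we have $j_{q-1}=j_q=:j$ for some $q$. By Lemma 3.3(a), $|P_m^{q-1}|_j\to\infty$. By the definition of $j_q$, there is a $d\in[0,D)$ that bounds the limiting oscillations on $P_m^q$ of all components $l>j$. Lemma 3.2(b) then gives $\limsup_m\operatorname{osc}_i(U_m^q)\le d$ for every $i$. This contradicts Lemma 3.3(b).

Finally, under Assumption 2.3, Lemma 2.2 provides for each $\delta>0$ a fixed point $p_\delta$ with $\limsup_k\|x^k-p_\delta\|\le\delta$. So $\{x^k\}$ is Cauchy, and its limit lies in the closed set of fixed points. □

## 4. Convergence theorems for stochastic approximation.

We now let the noise and the schedule be random. The schedule may depend on the past iterates.

**ASSUMPTION 4.1.** *There is a filtration $\{\mathcal F^k\}$ such that $x^0$ is $\mathcal F^0$-measurable, $\alpha_i^k$ and $\tau_{ij}(k)$ are $\mathcal F^k$-measurable, and $w^k$ is $\mathcal F^{k+1}$-measurable. For some constant $K$,*

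$$E[w_i^k\mid\mathcal F^k]=0,\qquad E[(w_i^k)^2\mid\mathcal F^k]\le K\Big(1+\max_{s\le k}\|x^s\|^2\Big).$$

**ASSUMPTION 4.2.** *With probability 1, every clock tends to infinity and $\alpha_i^k\le\gamma(\nu(k,i))$ for all $i,k$. Here $\gamma$ is a deterministic nonincreasing sequence with $\sum_k\gamma(k)^{3/2}<\infty$.*

Since only an upper bound is required, components may use different stepsize rules, indexed either by $k$ or by their own update counts.

**LEMMA 4.1.** *Under Assumptions 2.1, 4.1, and 4.2, Assumptions 2.2 and 2.3 hold w.p.1.*

*Proof.* Each component is updated infinitely often and $\gamma(k)\to0$, so Assumption 2.2 holds. Put $\Gamma(N)=\sum_{s<N}\gamma(s)$. Then $t_i(k)\le\Gamma(\nu(k,i))$, and so $\Gamma(N)\to\infty$. Let $N_r$ be the least $N$ with $\Gamma(N)\ge r$. For $k\in J_{i,r}$ we have $\nu(k,i)\ge N_r$, whence

$$\sum_{k\in J_{i,r}}(\alpha_i^k)^2\le(1+\gamma(0))\,\gamma(N_r).$$

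The event $\{k\in J_{i,r}\}$ belongs to $\mathcal F^k$. The variables $w_i^k/M_k$ are martingale differences whose conditional variances are bounded by a constant. Doob's $L^2$ inequality therefore gives $E[e_{i,r}]\le K'\gamma(N_r)^{1/2}$ for a constant $K'$.

For large $r$ we have $\Gamma(N_r)-\Gamma(N_{r-1})\ge1/2$. Since $\gamma$ is nonincreasing,

$$\gamma(N_r)^{1/2}\le2\sum_{N_{r-1}\le s<N_r}\gamma(s)^{3/2}.$$

Hence $\sum_{i,r}E[e_{i,r}]<\infty$. □

**PROPOSITION 4.1.** *Under Assumptions 2.1, 4.1, and 4.2, the sequence generated by (1) is bounded w.p.1.*

*Proof.* Combine Lemmas 4.1 and 2.2. □

**PROPOSITION 4.2.** *Let Assumptions 2.1, 4.1, and 4.2 hold. Then $\{x^k\}$ converges to a fixed point of $T$ on almost every sample path whose schedule satisfies Assumption 3.1. In particular, it does so on almost every sample path on which the ages are bounded and no two components starve each other.*

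*Proof.* Combine Lemma 4.1, Proposition 3.1, and Lemma 3.1. □

The limit, the constants, the windows, and the ranking may all depend on the sample path. With the stepsize $1/(1+\nu(k,i))$, bounded ages mean that each component refreshes its information by the time its update count has grown by a fixed factor. Delays proportional to $k$ are thus possible.

*Remark 4.1.* Proposition 4.2 of Abounadi, Bertsekas, and Borkar (2002) is a special case. Their noise satisfies Assumption 4.1. Their Assumption 3.3 makes $\gamma$ eventually nonincreasing with $\Gamma(2k)/\Gamma(k)\to1$. Hence $\gamma(k)\le k^{-1+o(1)}$, and Assumption 4.2 holds with a dominating sequence $c(k+1)^{-0.9}$.

Next, cut time into consecutive windows over each of which $\sum_k\gamma(k)$ is approximately 1. Their Assumptions 3.3 and 3.4 give $\gamma(\nu(k,i))=O(\gamma(k))$, so the clock lengths of these windows are bounded. The sum of the $n$ lengths is bounded away from zero, since some component is updated at each step. By the ratio condition in their Assumption 3.4, the same is eventually true of each length. So no component starves another. Finally, bounded delays have bounded ages.

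## 5. Analysis of Q-learning algorithms.

Consider a controlled Markov chain with finitely many states, finite control sets $U(i)$, transition probabilities $p_{ij}(u)$, costs $g(i,u,j)$, and a termination state 0. Fix $\beta\in[-1,1]$, set $Q(0,\cdot)=0$, and define

$$T(Q)(i,u)=\sum_jp_{ij}(u)\Big(g(i,u,j)+\beta\min_{v\in U(j)}Q(j,v)\Big).$$

The case $\beta=1$ is the SSP problem. The case $\beta=-1$ describes a zero-sum game with alternating moves, in which both players use one table of costs for the player to move. In that case $T$ is not monotone. The Q-learning iteration is

$$Q^{k+1}(i,u)=Q^k(i,u)+\alpha_{iu}^k\Big(g(i,u,\xi_{iu}^k)+\beta\min_vQ^k(\xi_{iu}^k,v)-Q^k(i,u)\Big). \tag{10}$$

The iterates and stepsizes are adapted to a filtration $\{\mathcal F^k\}$. At an update, the successor state $\xi_{iu}^k$ is $\mathcal F^{k+1}$-measurable and has conditional distribution $p_{i\cdot}(u)$ given $\mathcal F^k$.

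**PROPOSITION 5.1.** *Suppose that Bellman's equation $Q=T(Q)$ has a solution and that Assumption 4.2 holds. Then the iterates (10) are bounded w.p.1. They converge to a solution on almost every sample path satisfying Assumption 3.1, and in particular when no two state-control pairs starve each other.*

*Proof.* Minima, averages, and multiplication by $\beta$ preserve nonexpansiveness. The noise at an update has zero conditional mean and is bounded by a constant times $1+\|Q^k\|$. Apply Propositions 4.1 and 4.2. □

For SSP problems in which a proper policy exists and every improper policy has infinite cost from some state, Yu and Bertsekas (2013) prove more. Proposition 5.1 makes no assumption on the policies, so it allows zero-cost cycles. When Bellman's equation has several solutions, the limit need not be the vector of optimal Q-factors.

The next lemma checks the starvation condition for several sampling schemes. We return to indexing components by $i$. We write $f\asymp g$ if $f/g$ is eventually bounded above and away from zero, by constants that may depend on the sample path.

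**LEMMA 5.1.** *Let $\theta,\theta_i\in(2/3,1]$. In each of the following cases, Assumption 4.2 holds and w.p.1 no two components starve each other.*

1. *All components are updated at every step, with $\alpha_i^k=(k+1)^{-\theta_i}$.*
2. *Updates use the stepsize $1/(1+\nu(k,i))$, and $\nu(k,i)\asymp k^{b_i}(\log k)^{c_i}\to\infty$. Their order is otherwise arbitrary.*
3. *Updates use the stepsize $(1+\nu(k,i))^{-\theta}$. The conditional probability $q_i^k$ of selecting $i$ at time $k$, given the earlier selections, satisfies $q_i^k\asymp k^{-b_i}$ with $0\le b_i\le1$.*
4. *The updated component follows an irreducible Markov chain, and the stepsize is $(1+\nu(k,i))^{-\theta}$ or $(k+1)^{-\theta}$.*

*Proof.* It suffices to show that $t_i(k)=\sum_{s<k}\lambda_i^s+O(1)$, where $\lambda_i^k$ is nonsummable and has the order of a power of $k$ times a power of $\log k$. Of any two such rates, one is eventually at most a constant times the other. This gives (6) in one direction for every pair.

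Case 1 is immediate. In case 2, $t_i(k)=\log\nu(k,i)+O(1)$, and we take $\lambda_i^k=b_i/k+c_i/(k\log k)$ for large $k$.

In case 3, take $\lambda_i^k=q_i^k(1+\nu(k,i))^{-\theta}$. The difference $t_i(k)-\sum_{s<k}\lambda_i^s$ is a martingale with second moment at most $\sum_s(1+s)^{-2\theta}$, so it converges. Lévy's extension of the Borel–Cantelli lemma gives $\nu(k,i)/\sum_{s<k}q_i^s\to1$. Thus $\lambda_i^k\asymp k^{-b_i-\theta(1-b_i)}$ if $b_i<1$, and $\lambda_i^k\asymp k^{-1}(\log k)^{-\theta}$ if $b_i=1$.

In case 4, the law of the iterated logarithm gives $\nu(k,i)=q_ik+O(k^{0.6})$, where $q$ is the stationary distribution. Since $\theta>0.6$, we may take $\lambda_i^k=q_i^{1-\theta}(k+1)^{-\theta}$ for the first stepsize rule. For the second, summation by parts allows $\lambda_i^k=q_i(k+1)^{-\theta}$. □

## 6. Some extensions and counterexamples.

In this section we work with the class of problems studied by Abounadi, Bertsekas, and Borkar (2002). A *standard problem* is one in which

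$$T(x)=E[F(x,\xi^0)],\qquad w_i^k=F_i(x^{k,i},\xi^k)-T_i(x^{k,i}).$$

Here each $F(\cdot,\xi)$ is nonexpansive, $E\|F(0,\xi^0)\|^2<\infty$, and $T$ has a unique fixed point $x^*$. The $\xi^k$ are identically distributed, $\mathcal F^{k+1}$-measurable, and independent of $\mathcal F^k$. The initial point and the schedule are adapted as in Assumption 4.1.

We first show that the exponent $3/2$ can be replaced by 2 when there is no starvation at all.

**PROPOSITION 6.1.** *Consider a standard problem. Suppose that w.p.1 the ages are bounded, no component starves another, and $\sum_k\alpha_i^k=\infty$ and $\sum_k(\alpha_i^k)^2<\infty$ for all $i$. Then $x^k\to x^*$ w.p.1.*

*Proof.* For a positive integer $R$, let $\Pi$ be the componentwise projection on the ball of radius $R$ about $x^*$. Generate $\hat x$ from $x^0$ using $F(\Pi(\cdot),\xi^k)$, with the same realized schedule and samples. The mean map $T\circ\Pi$ is nonexpansive and takes values in the ball, so its only fixed point is $x^*$.

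The corresponding noise $\hat w$ has bounded conditional variance, so $\sum_k\alpha_i^k\hat w_i^k$ converges w.p.1. By (3) and (4), $\hat x$ is bounded. Moreover, the numbers $e_{i,r}$ formed from $\hat w$ with $M_k\equiv1$ tend to zero.

Let $b_m\to\infty$. Since no component starves another, a window of length at most $L$ on clock $n$ meets a number of blocks that is bounded in terms of $L$. Letting $L$ grow slowly, we find $a_m\to\infty$ with $|[a_m,b_m]|_n\to\infty$ and $e(a_m,b_m)\to0$. Let $y_m$ be the run of $T\circ\Pi$ on $[a_m,b_m]$ that agrees with $\hat x$ up to time $a_m$. By Lemma 2.1, it stays within $8e(a_m,b_m)$ of $\hat x$. By Lemmas 3.1 and 3.2(a), $\hat x^{b_m}\to x^*$ along a subsequence. As $\{b_m\}$ was arbitrary, $\hat x^k\to x^*$.

We finish with the comparison argument of Abounadi, Bertsekas, and Borkar (2002, Lemma 2.1). Take $R=1$. Bounded ages imply $\tau_{ij}(k)\to\infty$, so the projection is eventually inactive. From then on, $x$ and $\hat x$ obey the same nonexpansive recursion, and $\max_{s\le k}\|x^s-\hat x^s\|$ stops growing. Thus $x$ is bounded. It therefore coincides with $\hat x$ for some large $R$. □

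We turn to the sharpness of Proposition 4.2. The first two examples below are damped versions of the oscillations familiar from chaotic relaxation (Chazan and Miranker (1969)).

**PROPOSITION 6.2.** *Let $0<\gamma(k)\le1/2$ and $\sum_k\gamma(k)=\infty$, and let every update use the stepsize $\gamma(\nu(k,i))$. In each of the following cases there are a standard problem and a schedule as described, with every component updated infinitely often, such that w.p.1 the iterates do not converge to $x^*$.*

(a) *A reflexive and transitive relation $\preceq$ on the components is given, under which some two components are incomparable. The schedule has no delays, and $j$ does not starve $i$ whenever $j\preceq i$.*

(b) *The dimension $n$ is given. The schedule satisfies Assumption 3.1(b) with $n$ rounds in place of $n+1$.*

(c) *We have $\sum_k\gamma(k)^{3/2}=\infty$ and $n=4$. The schedule has no delays, and no two components starve each other.*

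*Proof.* A *turn* of component $i$ consists of updating $i$ alone until its clock reaches or passes the next integer. Its clock length lies between $1/2$ and $3/2$. If the value of $T_i$ is constant during a noiseless turn, the distance from $x_i$ to that value is multiplied by a factor in $[1/8,e^{-1/2}]$.

(a) Suppose that 1 and 2 are incomparable. Take $T(x)=(-x_2,x_1,0,\dots,0)$, no noise, and $x^0=(1,1,0,\dots,0)$. Then $x^*=0$ and $\|x^k\|\le1$. Put $A_1=\{i:1\preceq i\}$ and $A_2=\{i:2\preceq i\}$, so that $2\notin A_1$ and $1\notin A_2$.

In cycle $m=5,6,\dots$, first give one turn to each component other than 1 and 2. Then sweep $m$ times through $A_1$, giving one turn to each member per sweep. Then do the same for $A_2$.

If $j\preceq i$, every sweep containing $j$ contains $i$, and $i$ has a turn in every cycle. So $j$ has a bounded number of turns between consecutive turns of $i$, and does not starve $i$.

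The sweeps through $A_1$ bring $x_1$ within $2e^{-m/2}$ of $-x_2$. Those through $A_2$ bring $x_2$ within $2e^{-m/2}$ of $x_1$. Thus $|x_2|$ loses at most $4e^{-m/2}$ over cycle $m$. Since $\sum_{m\ge5}4e^{-m/2}<1$, the iterates do not tend to zero.

(b) Take $T(x)=(-x_n,x_1,\dots,x_{n-1})$, no noise, and $x^0=(1,\dots,1)$. Again $x^*=0$ and $\|x^k\|\le1$. Suppose that cycle $m$ starts with all components at least $\mu>0$. Perform $n$ rounds, each giving turns to $n,n-1,\dots,1$ in this order, using current values. By induction on $q\le n-1$, components $q+1,\dots,n$ are still at least $\mu$ after $q$ rounds. In particular, $x_n\ge\mu$ at the start of the last round.

After that round, give $m$ turns to component 1, reading the values from the start of the last round. Then give $m$ turns to each of $2,\dots,n$ in order, using current values. All components are now at most $-\mu+2ne^{-m/2}$. Since $T$ is odd, the next cycle works with the signs reversed.

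If the cycles are numbered from a large enough $m$, the losses add up to less than 1, and the iterates do not tend to zero. The $n$ rounds of each cycle are $\tfrac12$-rounds, of total length at most $3n/2$ on every clock.

(c) Let $R(x)=\max\{0,\min\{x_3,x_4\}\}$ and

$$T(x)=\Big(x_2,\ \max\big\{-R(x),\min\{x_1,R(x)\}\big\},\ x_2,\ -x_2\Big).$$

This map is nonexpansive. At a fixed point $x_3=-x_4$, so $R(x)=0$ and hence $x=0$. Let $F(x,\xi)=T(x)+(\xi,0,0,0)$, with $\xi$ standard normal, and let $x^0=(0,0,1,1)$.

The schedule has stages $m=1,2,\dots$. In stage $m$, put $\sigma=(-1)^{m+1}$ and $\eta_m=2^{-m-1}$. Repeat the following until $\sigma x_2\ge R(x)-\eta_m$: give a turn to component 1, and then give a turn to component 2 if $\sigma(T_2(x)-x_2)>0$. End the stage with a turn of component 3 if $\sigma=1$, or of component 4 if $\sigma=-1$.

The last turn moves its component toward $\sigma x_2\ge R(x)-\eta_m$. So $R$ loses at most $\eta_m$ in stage $m$, and $R(x^k)>1/2$ at all times. The iterates therefore do not tend to zero.

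Each stage begins with $\sigma x_2\le0$, so every completed stage contains turns of components 1 and 2. Consequently, for $i<j$, there is a turn of $i$ between any two turns of $j$, and $j$ does not starve $i$. It remains to show that every stage ends w.p.1.

The $r$th turn of component 1 replaces $x_1-x_2$ by $\pi_r(x_1-x_2)+G_r$, where $\pi_r\le e^{-1/2}$ is deterministic. The samples used by component 1 are taken at predictable times, so they are independent standard normal variables. Hence the $G_r$ are independent centered Gaussian variables. Let $s_r$ be their standard deviations. With sums taken over the stepsizes of the $r$th turn, (2) and (3) give $s_r^2\ge\frac1{64}\sum\gamma^2$. The Cauchy–Schwarz inequality then gives

$$\sum\gamma^{3/2}\le\Big(\tfrac32\sum\gamma^2\Big)^{1/2}\le10s_r.$$

Thus $\sum_rs_r=\infty$. Define $U_0=0$ and $U_r=\pi_rU_{r-1}+G_r$. By Lemma A.1 in the appendix, the positive and negative parts satisfy $\sum_rU_r^+=\sum_rU_r^-=\infty$ w.p.1.

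Suppose that a stage with $\sigma=1$ never ends. During it $R$ is constant, and $x_2$ is nondecreasing and stays below $R-\eta_m$. Let $d_r$ be the value of $x_1-x_2$ just after the $r$th turn of component 1. Let $\delta_r\ge0$ be the increase of $x_2$ before the next such turn. For all large $r$,

$$\delta_r\ge(1-e^{-1/2})\min\{d_r^+,\eta_m\},\qquad d_{r+1}=\pi_{r+1}(d_r-\delta_r)+G_{r+1}.$$

Since $\sum_r\delta_r<\infty$, the first relation gives $\sum_rd_r^+<\infty$. The second gives

$$|d_{r+1}-U_{r+1}|\le e^{-1/2}\big(|d_r-U_r|+\delta_r\big),$$

so $\sum_r|d_r-U_r|<\infty$. Hence $\sum_rU_r^+<\infty$, an event of probability zero. The case $\sigma=-1$ is symmetric. □

Propositions 4.2 and 6.2 yield two exact criteria for nonincreasing, nonsummable $\gamma\le1/2$.

1. If $\sum_k\gamma(k)^{3/2}<\infty$, a reflexive and transitive set of guarantees of the form "$j$ does not starve $i$" ensures convergence, for all standard problems and all schedules with bounded ages, if and only if it compares every pair of components.
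2. Convergence holds for all standard problems and all adapted schedules with bounded ages and no mutual starvation if and only if $\sum_k\gamma(k)^{3/2}<\infty$.

*Remark 6.1.* The exponent is also sharp in Proposition 4.1. Take $n=2$ and $T(x)=(x_2,x_1)$, with the noise of part (c), and apply the rule of the first stage forever. If $\sum_k\gamma(k)^{3/2}=\infty$, the last paragraph of the proof shows that $x_2^k\to\infty$ w.p.1.

## 7. Conclusions.

Asynchronous stochastic approximation with sup-norm nonexpansive maps does not need balanced updates. Under Assumption 4.2, boundedness holds for every schedule. Convergence to a single fixed point holds with any number of time scales, provided the ages are bounded and no two components starve each other. It also holds when bounded rounds recur in groups of $n+1$, however rarely.

The sharpness results concern classes of schedules, and Assumption 3.1 is not claimed to be necessary for an individual schedule. The example for the number of rounds uses delays, and the example for the exponent $3/2$ uses a schedule that depends on the iterates. We do not know the smallest number of rounds that can replace $(n+1)^2$ in Assumption 3.1(a), and our compactness arguments give no rate of convergence.

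## Appendix.

The following fact was used in the proof of Proposition 6.2(c).

**LEMMA A.1.** *Let $\pi_r\in[0,e^{-1/2}]$ be constants. Let $G_r$ be independent centered Gaussian variables whose standard deviations satisfy $\sum_rs_r=\infty$. If $U_0=0$ and $U_r=\pi_rU_{r-1}+G_r$, then $\sum_rU_r^+=\sum_rU_r^-=\infty$ w.p.1.*

*Proof.* Each $U_r$ is centered Gaussian with standard deviation at least $s_r$. Hence $E[U_r^+]\ge s_r/3$ and $E[(U_r^+)^2]\le4(E[U_r^+])^2$. Put $S_N=\sum_{r\le N}U_r^+$. Then $E[S_N]\to\infty$, and Minkowski's inequality gives $E[S_N^2]\le4(E[S_N])^2$. By the Paley–Zygmund inequality, $P(S_N\ge E[S_N]/2)\ge1/16$. It follows that $P(S_\infty=\infty)\ge1/16$.

Changing finitely many $G_r$ changes $\{U_r\}$ by an absolutely summable sequence. So $\{S_\infty=\infty\}$ is a tail event, and it has probability 1. The claim for $U_r^-$ follows by symmetry. □
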